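\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vex}[1]{#1_{\text{vex}}}
\newcommand{\ave}[1]{#1_{\text{ave}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Convex envelopes for ray-concave functions beyond homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barrera, Moreno and Mu\~noz studied smooth functions that are concave along rays and convex on the facets of a polytope. They proved that the convex envelope is the secant taken along the rays, provided that this secant is positively homogeneous. We determine the envelope without that proviso. In every dimension it is obtained by interpolating between just two points, one on the side where the rays enter the domain and one on the side where they leave it. The result holds for continuous ray-concave functions over arbitrary convex bodies under a local condition on the boundary values. This condition is also necessary for the formula to hold on every conic section of the body. In addition, we characterize when the radial secant is exact, everywhere or at a given point, and we give a sharp bound on its error. As an application, we find in closed form the concave envelope of a network reliability function over boxes with positive lower bounds.
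\end{abstract}
\maketitle

\section{Introduction}

Global optimization methods bound a non-convex problem by replacing its functions with convex ones that lie below them. The quality of the bound depends on how much is lost in this replacement, and the least is lost with the convex envelope.

\begin{definition}
The \emph{convex envelope} $\vex{f}$ of a function $f$ over a convex set $K$ is the largest convex function on $K$ that nowhere exceeds $f$. The \emph{concave envelope} is $\ave{f}=-\vex{(-f)}$.
\end{definition}

In $\R^n$, a value of $\vex{f}$ is in general an average of $n+1$ values of $f$, and the difficulty lies in locating the points to be averaged. Barrera, Moreno and Mu\~noz \cite{BMM} introduced a class of functions for which this can sometimes be done at once.

\begin{definition}[\cite{BMM}]
We call $f:K\to\R$ \emph{ray-concave} if it is concave on the intersection of $K$ with each ray starting at the origin.
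\end{definition}

Let $g$ be the \emph{radial secant} of $f$, which on each ray interpolates $f$ linearly between the first and last points of $K$. The main result of \cite{BMM} (Theorem 1 there) states that $\vex{f}=g$ when $K$ is a polytope, $f$ is continuously differentiable, ray-concave and convex on the facets, and $g$ is positively homogeneous.

When $0\in K$, homogeneity is only the normalization $f(0)=0$. When $0\notin K$, it imposes one equation for every ray, so that the values of $f$ on the near side of $K$ dictate those on the far side. It already fails for the function that motivated \cite{BMM}.

\begin{example}\label{ex:intro}
The function $\rho(x,y)=xy/(x+y-xy)$ arises in reductions of series-parallel networks \cite{SW}, and $-\rho$ is ray-concave on $[0,1]^2$. The concave envelope of $\rho$ is computed in \cite{BMM} over boxes with lower corner at the origin. Over boxes with positive lower bounds, such as those created by branching, the radial secant is not homogeneous.
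\end{example}

We remove the homogeneity hypothesis. Under the remaining hypotheses of \cite{BMM}, we prove that $\vex{f}(v)$ is the least value of a secant along a chord through $v$ that joins the near side of $K$ to its far side. Thus two points suffice, whatever the dimension and the number of facets. Theorem~\ref{thm:main} proves this for continuous functions and general convex bodies, and has a converse. Theorem~\ref{thm:radial} decides exactly when the best chord is the radial one, and bounds the loss when it is not. For Example~\ref{ex:intro}, we show that a best chord is always aimed at one of six explicit points.

\section{Literature review}

If the envelope is generated by finitely many convex sets on which $f$ is convex, it can be evaluated by a convex program with one point per set \cite{KS}. For general boundary data, the envelope is affine on simplices with vertices on the boundary \cite{OS}; Dobronravov \cite{Dob} has recently extended this description to non-convex domains. These simplices may have any dimension. Planar regions in which they are chords are studied in the theory of Bellman functions \cite{ISVZ}.

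Apart from \cite{BMM}, the closest result to ours is that of Jach, Michaels and Weismantel \cite[Theorem 3.1]{JMW}. They reduce the envelope to a minimization over segments when the domain is a box, the Hessian is indefinite, and $f$ becomes convex whenever any one variable is fixed. Earlier, Tawarmalani and Sahinidis \cite{TS} treated functions on a box that are concave in one variable and convex in the others. For bivariate functions over polygons, Locatelli and Schoen \cite{LS} and Locatelli \cite{Loc} analyze the possible contact points of a supporting plane. For the function $xy$, this analysis excludes contact with two lower edges, or two upper edges, of positive slope. See also \cite{GKKK}, which extends the method to non-convex polygons.

The reduction in \cite{JMW} and the exclusion in \cite{Loc} both use convexity of $f$ along lines that cross the interior of the domain. We assume convexity only along the boundary, and $f$ may be far from convex between two points on the same side of $K$. On the other hand, \cite{JMW} does not require the directions of concavity to be concurrent, so neither theorem contains the other.

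Explicit envelopes in arbitrary dimension have also been obtained through polyhedral subdivisions \cite{TRX} and, recently, through sublinear envelopes of disjunctive submodular functions \cite{WHT}. Carrasco and Mu\~noz \cite{CM} use rays from a vertex of a box, recursively, for an S-shaped function of a linear form. We know of no earlier two-point formula under the hypotheses of \cite{BMM} with homogeneity omitted, and of no converse to their theorem.

\section{Convex envelopes without homogeneity}

Throughout, $n\ge2$, the set $K\subset\R^n$ is a convex body (compact, convex, with non-empty interior), and $f:K\to\R$ is continuous and ray-concave. The norm is Euclidean. The rays that meet the interior of $K$ form the open set
\[ U=\{tv : t>0,\ v\in\inter K\}\setminus\{0\}. \]
This set is convex unless $0\in\inter K$, in which case it is $\R^n\setminus\{0\}$.

\begin{definition}
Let $v\neq0$ belong to $sK$ for some $s>0$. The ray of $v$ meets $K$ in a segment $[v^-,v^+]$, where $\|v^-\|\le\|v^+\|$. We define $\gamma^\pm(v)>0$ by $v=\gamma^\pm(v)\,v^\pm$. The \emph{in-boundary} $K^-$ and the \emph{out-boundary} $K^+$ are the closures of $\{v^-:v\in U\}$ and $\{v^+:v\in U\}$. The \emph{radial secant} $g:K\to\R$ is given by
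\[ g\bigl(\alpha v^-+(1-\alpha)v^+\bigr)=\alpha f(v^-)+(1-\alpha)f(v^+),\qquad \alpha\in[0,1]. \]
\end{definition}

If $0\in K$, then $v^-=0$ and $K^-=\{0\}$. In that case $\gamma^-$ and the function $h^-_c$ below are undefined, and statements about them are to be omitted. Ray-concavity always gives $\vex{f}\le g\le f$.

The numbers $\gamma^+(v)$ and $\gamma^-(v)$ are the smallest and largest $s>0$ with $v\in sK$. As $\{(v,s):s>0,\ v\in sK\}$ is a convex cone, $\gamma^+$ is convex and $\gamma^-$ is concave. On $U$ both are locally Lipschitz, and $\gamma^+<\gamma^-$.

\begin{definition}
For $v\in U$, let $tv\mapsto\beta(v)+t\sigma(v)$ be the affine function on the line $\R v$ that agrees with $f$ at $v^-$ and $v^+$. We call $\beta$ the \emph{intercept} of $f$. For $c\in\R$ we put
\begin{equation}\label{eq:h}
h^\pm_c(v)=\gamma^\pm(v)\bigl(f(v^\pm)-c\bigr)=\sigma(v)+\bigl(\beta(v)-c\bigr)\gamma^\pm(v).
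\end{equation}
\end{definition}

These functions are continuous on $U$. The intercept is constant on rays, while $\sigma$ and $h_c^\pm$ are positively homogeneous. Since $g=\beta+\sigma$ on $K\cap U$, the homogeneity hypothesis of \cite{BMM} amounts to $\beta\equiv0$. If $0\in K$, then $\beta\equiv f(0)$.

We will often use two consequences of \eqref{eq:h}. For any affine function $L(x)=c+\xi\tp x$,
\begin{align}
h_c^-(v)-h_c^+(v)&=\bigl(\beta(v)-c\bigr)\bigl(\gamma^-(v)-\gamma^+(v)\bigr),\label{eq:diff}\\
h_c^\pm(v)-\xi\tp v&=\gamma^\pm(v)\,(f-L)(v^\pm).\label{eq:slack}
\end{align}

The graph of $c+h_c^\pm$ is the cone with apex $(0,c)$ over the graph of $f$ on one side of $K$. The following condition on these cones replaces both differentiability and convexity on facets.

\begin{definition}\label{def:bc}
The function $f$ is \emph{boundary-convex} if, for every segment $I\subset U$ and every $c\in\R$,
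\begin{itemize}
\item $h_c^+$ is convex on $I$ whenever $c<\beta$ on $I$, and
\item $h_c^-$ is convex on $I$ whenever $c>\beta$ on $I$.
\end{itemize}
\end{definition}

Taking limits in $c$, the same conclusions then hold when $c\le\beta$ and when $c\ge\beta$, respectively. The condition is local, involves only the values of $f$ on $K^-\cup K^+$, and is unchanged when an affine function is added to $f$.

\begin{theorem}\label{thm:main}
Let $f$ be continuous and ray-concave over a convex body $K$. If $f$ is boundary-convex, then for every $v\in K$
\begin{equation}\label{eq:main}
\vex{f}(v)=\min\left\{\alpha f(p)+(1-\alpha)f(q)\ :\
\begin{aligned}&v=\alpha p+(1-\alpha)q,\\ &\alpha\in[0,1],\ p\in K^-,\ q\in K^+\end{aligned}\right\}.
\end{equation}
More precisely, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is boundary-convex.
\item[(b)] For every closed convex cone $C$ that meets $U$, the convex envelope of $f$ over $K\cap C$ is given by \eqref{eq:main} with $K^\pm\cap C$ in place of $K^\pm$.
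\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:polytope}
Section~\ref{sec:bc} gives simple tests for boundary-convexity. They show in particular that \emph{\eqref{eq:main} holds for every differentiable ray-concave function that is convex on the facets of a polytope}.

For a polytope with $0\notin K$, the sets $K^-$ and $K^+$ are the unions of the facets with inequalities of the form $a\tp x\ge1$ and $a\tp x\le1$, respectively. Formula \eqref{eq:main} is not a closed form in general. However, for each pair of such facets it is a convex program in the single vector $\alpha p$, whereas the disjunctive formulation \cite{KS} couples one vector for every facet.
\end{remark}

Our second theorem describes when the minimum is attained at $p=v^-$, $q=v^+$.

\begin{theorem}\label{thm:radial}
Let $f$ be continuous and ray-concave over a convex body $K$.
\begin{enumerate}
\item[(i)] $\vex{f}=g$ on $K$ if and only if $f$ is boundary-convex and $\beta$ is constant.
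\end{enumerate}
Suppose now that $f$ is boundary-convex, $0\notin K$ and $v\in\inter K$.
\begin{enumerate}
\item[(ii)] Put $c=\beta(v)$. Then $\vex{f}(v)=g(v)$ if and only if some $\xi\in\R^n$ satisfies, for both signs,
\begin{equation}\label{eq:firstorder}
h_c^\pm(z)\ge h_c^\pm(v)+\xi\tp(z-v)-o(\|z-v\|)\qquad\text{as }z\to v.
\end{equation}
If $\gamma^\pm$ and $z\mapsto f(z^\pm)$ are differentiable at $v$, this condition is $\nabla\beta(v)=0$.
\item[(iii)] If $\beta_0\le\beta\le\beta_1$ on $U$, then $\underline g=\max\{\beta_0+h^+_{\beta_0},\ \beta_1+h^-_{\beta_1}\}$ is convex on $\inter K$ and, with $R=\|v^+\|/\|v^-\|$,
\begin{equation}\label{eq:error}
g(v)-(\beta_1-\beta_0)\frac{\sqrt R-1}{\sqrt R+1}\ \le\ \underline g(v)\ \le\ \vex{f}(v)\ \le\ g(v).
\end{equation}
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:polytope}, the ``if'' half of (i) contains the theorem of \cite{BMM} for $n\geq 2$.\footnote{For $n=1$ one must exclude $0\in\inter K$, as $f(x)=-x^2$ on $[-1,1]$ shows.} Part (ii) localizes that theorem, since the intercept need only be stationary at the ray in question. Part (iii) makes it stable, and Example~\ref{ex:sharp} shows that the constant is optimal for every $R$.

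The proofs use the following standard facts \cite[Sections 7, 17 and 23]{Roc} about the convex envelope of a continuous function $f$ over a compact convex set $Q$. Its value at $v$ is the minimum of $\sum_i\alpha_if(z_i)$ over finite convex combinations $v=\sum_i\alpha_iz_i$ of points of $Q$, and this minimum is attained. It is continuous along segments of $Q$. It has a supporting affine function at every relative interior point of $Q$.

\subsection{Contact points over a single sector}

In this subsection $0\notin K$ and $f$ is boundary-convex. The main step is to show that an affine underestimator touching $f$ twice on one side of $K$ touches it along the whole arc in between. We do this by maximizing a quotient, a device borrowed from the generalized maximum principle for differential inequalities \cite[Chapter 1]{PW}.

\begin{lemma}\label{lem:contact}
Let $I=[a,b]\subset U$, and let $L$ be an affine function with $L\le f$ at $v^-$ and $v^+$ for all $v\in I$. If $L=f$ at $a^+$ and $b^+$, then $L=f$ at $v^+$ for all $v\in I$. The same holds with $a^-,b^-,v^-$ in place of $a^+,b^+,v^+$.
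\end{lemma}

\begin{proof}
Subtracting $L$ from $f$, we may assume $L=0$, so that $h_0^\pm\ge0$ on $I$. Let $\lambda$ be the affine function on $I$ that equals $(\gamma^++\gamma^-)/2$ at $a$ and $b$. Because $\gamma^+$ is convex and $\gamma^-$ is concave,
\[ \gamma^+<\lambda<\gamma^-\qquad\text{on }I. \]

Assume that $h_0^+(a)=h_0^+(b)=0$, and suppose that $\kappa=\max_I h_0^+/(\lambda-\gamma^+)$ is positive. On $I$ we have
\[ h^+_{-\kappa}=h_0^++\kappa\gamma^+\ \le\ \kappa\lambda\ <\ h_0^-+\kappa\gamma^-=h^-_{-\kappa}. \]
By \eqref{eq:diff}, $\beta>-\kappa$ on all of $I$, so $h^+_{-\kappa}-\kappa\lambda$ is convex on $I$. At $a$ and $b$ this function equals $\kappa(\gamma^+-\lambda)<0$, hence it is negative throughout $I$. But it vanishes where the maximum defining $\kappa$ is attained. This contradiction shows that $h_0^+=0$ on $I$.

Assume instead that $h_0^-(a)=h_0^-(b)=0$, and suppose that $\kappa=\max_I h_0^-/(\gamma^--\lambda)$ is positive. Now
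\[ h^-_{\kappa}=h_0^--\kappa\gamma^-\ \le\ -\kappa\lambda\ <\ h_0^+-\kappa\gamma^+=h^+_{\kappa}, \]
so $\beta<\kappa$ on $I$. The function $h^-_\kappa+\kappa\lambda$ is then convex on $I$, negative at both ends and zero somewhere, which is again impossible.
\end{proof}

A small perturbation rules out such arcs of contact.

\begin{lemma}\label{lem:unique}
Let $f_\varepsilon=f+\varepsilon\|\cdot\|$ with $\varepsilon>0$. Let $C$ be a convex cone with $C\setminus\{0\}\subset U$, and let $L$ be affine with $L\le f_\varepsilon$ on $K\cap C$. Then $L=f_\varepsilon$ at no more than one point of $\{v^+:v\in C\setminus\{0\}\}$, and at no more than one point of $\{v^-:v\in C\setminus\{0\}\}$.
\end{lemma}

\begin{proof}
We may again assume $L=0$. The norm is linear on rays, so $f_\varepsilon$ is ray-concave and has the same intercept as $f$. The functions \eqref{eq:h} associated with $f_\varepsilon$ are $h_c^\pm+\varepsilon\|\cdot\|$, so $f_\varepsilon$ is boundary-convex.

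Suppose that $f_\varepsilon(a^+)=f_\varepsilon(b^+)=0$ with $a,b\in C\setminus\{0\}$ and $a^+\ne b^+$. The points $a$ and $b$ lie on different rays and $0\notin[a,b]$, so they are linearly independent. Lemma~\ref{lem:contact}, applied to $f_\varepsilon$, gives
\[ h_0^+=-\varepsilon\|\cdot\|\le h_0^-\qquad\text{on }[a,b]. \]
By \eqref{eq:diff}, $\beta\ge0$ on $[a,b]$. Boundary-convexity of $f$ then makes $h_0^+=-\varepsilon\|\cdot\|$ convex on $[a,b]$. This is a contradiction, because the norm is strictly convex on that segment.

For two zeros $a^-\neq b^-$ we obtain in the same way $h_0^-=-\varepsilon\|\cdot\|\le h_0^+$, hence $\beta\le0$, and the same contradiction.
\end{proof}

\subsection{The envelope over the convex body}

We now allow any position of the origin. The next lemma provides explicit underestimators and settles the case $0\in K$. In that case we set $h_c^+(0)=0$.

\begin{lemma}\label{lem:under}
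Let $f$ be boundary-convex. If $c\le\beta$ on $U$, then $c+h_c^+$ is convex and at most $\vex{f}$ on $\inter K$. If $c\ge\beta$ on $U$, the same is true of $c+h_c^-$. If $\beta$ is constant, then $\vex{f}=g$ on $K$.
\end{lemma}

\begin{proof}
The function in question is convex on every segment of $U$, hence on $\inter K$ if $0\notin\inter K$. If $0\in\inter K$, then $h_c^+$ is continuous on $\R^n$. As $n\ge2$, every segment is a limit of segments that avoid $0$, and convexity follows in this case too.

On $K\cap U$ we have $\gamma^+\le1\le\gamma^-$ and, by \eqref{eq:h},
\begin{equation}\label{eq:gap}
g-(c+h_c^\pm)=(\beta-c)(1-\gamma^\pm).
\end{equation}
The right-hand side is non-negative in both cases of the statement. An affine function supporting $c+h_c^\pm$ at a point of $\inter K$ is therefore at most $f$ on $\inter K\setminus\{0\}$, and by continuity on $K$. This gives $c+h_c^\pm\le\vex{f}$ on $\inter K$.

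If $\beta\equiv c$, we conclude from \eqref{eq:gap} that $\vex{f}=g$ on $\inter K$. For $v\in\partial K\setminus\{0\}$, choose $z\in\inter K$ with $0\notin[v,z]$, and let $v_t=(1-t)v+tz$ with $t\downarrow0$. Convexity gives $\limsup\gamma^+(v_t)\le\gamma^+(v)$, and compactness of $K$ gives $\liminf\gamma^+(v_t)\ge\gamma^+(v)$. Likewise $\gamma^-(v_t)\to\gamma^-(v)$. Hence $v_t^\pm\to v^\pm$ and $g(v_t)\to g(v)$. Since also $\vex{f}(v_t)\to\vex{f}(v)$, we get $\vex{f}(v)=g(v)$. If $v=0\in\partial K$, the same conclusion follows from $g(tz)\to g(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Formula \eqref{eq:main} is the case $C=\R^n$ of (b). For a cone $C$ as in (b), let $e_C$ be the envelope of $f$ over $K\cap C$. Let $m_C(v)$ be the minimum in (b), with value $+\infty$ if there is no feasible triple $(\alpha,p,q)$. By compactness, this minimum is attained when finite, and $m_C$ is lower semicontinuous. Clearly $e_C\le m_C$.

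\emph{(a) implies (b).} We must show that
\begin{equation}\label{eq:goal}
m_C(v)\le\sum_i\alpha_if(z_i)
\end{equation}
for every convex combination $v=\sum_i\alpha_iz_i$ with $z_i\in K\cap C$ and $\alpha_i>0$. The cone $C$ contains a point $z_0\in\inter K$. Replacing each $z_i$ by $(1-t)z_i+tz_0$ and letting $t\downarrow0$, lower semicontinuity reduces us to the case where all $z_i\in\inter K$.

If $0\in K$, then $\beta$ is constant. Lemma~\ref{lem:under} gives $m_C(v)\le g(v)=\vex{f}(v)$, which implies \eqref{eq:goal}.

If $0\notin K$, let $C_0\subset C$ be the closed convex cone generated by the $z_i$. Then $C_0\setminus\{0\}\subset U$, and $v$ lies in the relative interior of $K\cap C_0$. Let $e$ be the envelope of $f_\varepsilon$ over $K\cap C_0$, and let $L$ be an affine function supporting $e$ at $v$.

Take a convex combination attaining $e(v)$, and replace each of its points $y$ by the corresponding combination of $y^-$ and $y^+$. By ray-concavity the value does not increase, so it is still $e(v)=L(v)$. As $L\le f_\varepsilon$ on $K\cap C_0$, every point with positive weight satisfies $f_\varepsilon=L$. By Lemma~\ref{lem:unique}, these points comprise at most one of the form $y^-$ and at most one of the form $y^+$. The combination is thus feasible for $m_C(v)$, after adding a point of weight zero if necessary. Since $f\le f_\varepsilon$,
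\[ m_C(v)\le e(v)\le\sum_i\alpha_if(z_i)+\varepsilon\max_{x\in K}\|x\|. \]
Letting $\varepsilon\downarrow0$ proves \eqref{eq:goal}.

\emph{(b) implies (a).} Suppose that $c<\beta$ on a segment of $U$ on which $h_c^+$ is not convex. By continuity there is a subsegment $[a,b]$ such that $h_c^+$ lies strictly above its secant on $(a,b)$. As $h_c^+$ is linear on rays, $a$ and $b$ are linearly independent. Choose $\xi$ with $\xi\tp a=h_c^+(a)$ and $\xi\tp b=h_c^+(b)$. Let $L(x)=c+\xi\tp x$, and let $C$ be the convex cone generated by $a$ and $b$.

By continuity of $\gamma^\pm$ on $U$, the non-zero points of $K^\pm\cap C$ have the form $z^\pm$ with $z\in[a,b]$. If $0\in K$, then $(f-L)(0)=f(0)-c>0$. It now follows from \eqref{eq:diff} and \eqref{eq:slack} that
\[ f>L\ \text{ on }K^-\cap C,\qquad f\ge L\ \text{ on }K^+\cap C, \]
with equality exactly at $a^+$ and $b^+$.

Let $v=(a^++b^+)/2$, so that $e_C(v)\le L(v)$. A feasible triple of value at most $L(v)$ would need $\alpha=0$ and $v=q\in\{a^+,b^+\}$, which is false. Thus $m_C(v)>e_C(v)$, and (b) fails. If the second requirement of Definition~\ref{def:bc} is violated, the same argument applies with the two sides of $K$ exchanged.
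\end{proof}

\subsection{On the boundary-convexity condition}\label{sec:bc}

We give two tests, one allowing non-smooth functions and one allowing curved domains. We write $f'(w;d)$ for the one-sided directional derivative.

\begin{lemma}\label{lem:test}
A continuous ray-concave function $f$ is boundary-convex in each of the following cases.
\begin{enumerate}
\item[(a)] $K$ is a polytope, $f$ is convex on each facet whose hyperplane misses the origin, and for every $w\in\partial K\cap U$ there is a sublinear $D_w:\R^n\to\R$ such that $f'(w;x-w)=D_w(x-w)$ for all $x\in K$.
\item[(b)] $f$ has a $C^2$ extension near every $w\in\partial K\cap U$, and $d\tp\nabla^2f(w)d\ge0$ whenever $d$ is parallel to a hyperplane supporting $K$ at $w$.
\end{enumerate}
\end{lemma}

The derivative requirement in (a) is met by differentiable functions, by their finite maxima, and by sums of these with convex functions on $\R^n$. Example~\ref{ex:many} shows that it cannot be weakened to Lipschitz continuity.

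\begin{proof}
Fix $v\in U$. Let $w$ be a non-zero endpoint of $[v^-,v^+]$ and let $w'$ be the other endpoint. We first find an affine function $T(x)=\tau+\xi\tp x$ with $T(w)=f(w)$ such that
\begin{equation}\label{eq:T}
T(w')\ge f(w'),\qquad f(x)\ge T(x)-o(\|x-w\|^2)\quad\text{as }x\to w\text{ in }\partial K.
\end{equation}

In case (a), let $\xi$ be a subgradient of $D_w$ at $w'-w$. Then $\xi\tp d\le D_w(d)$ for all $d$, with equality at $d=w'-w$. Ray-concavity gives $f(w')\le f(w)+D_w(w'-w)=T(w')$. A boundary point $x$ near $w$ lies on a facet containing $w$, and the hyperplane of that facet misses the origin because $w\in U$. Hence $f(x)\ge f(w)+D_w(x-w)\ge T(x)$.

In case (b), take $\xi=\nabla f(w)$. The first inequality is again ray-concavity. By Taylor's formula, the second holds if every limit $d$ of vectors $(x_k-w)/\|x_k-w\|$, with $x_k\to w$ in $\partial K$, is parallel to a supporting hyperplane at $w$. Take outer unit normals $\nu_k$ at $x_k$. A subsequence converges to an outer unit normal $\nu$ at $w$. From $\nu\tp(x_k-w)\le0\le\nu_k\tp(x_k-w)$ we get $\nu\tp d=0$, as required.

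On the line $\R v$, the difference between $T$ and the secant of $f$ is affine, zero at $w$ and non-negative at $w'$. Evaluating it at the origin gives $\tau\ge\beta(v)$ if $w=v^+$, and $\tau\le\beta(v)$ if $w=v^-$. Since $z\mapsto z^\pm$ is locally Lipschitz, \eqref{eq:slack} and \eqref{eq:T} give, for the sign corresponding to $w$,
\[ h_c^\pm(z)\ge\xi\tp z+(\tau-c)\gamma^\pm(z)-o(\|z-v\|^2), \]
with equality at $z=v$. The term $(\tau-c)\gamma^+$ is convex if $c<\beta(v)$, and the term $(\tau-c)\gamma^-$ is convex if $c>\beta(v)$.

Consequently, in either situation of Definition~\ref{def:bc}, the restriction $\varphi$ of $h_c^\pm$ to $I$ satisfies
\[ \liminf_{s\downarrow0}\frac{\varphi(t+s)+\varphi(t-s)-2\varphi(t)}{s^2}\ge0 \]
at every interior parameter $t$. This is Schwarz's classical criterion for convexity of a continuous function. Indeed, for $\varepsilon>0$, the function $\varphi(t)+\varepsilon t^2$ minus any affine function has no interior local maximum, so $\varphi(t)+\varepsilon t^2$ lies below its secants.
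\end{proof}

The common point of the rays can also be sent to infinity. This extends the two-point description in \cite{TS} from boxes to arbitrary polytopes. We use a projective change of variables; see \cite{HLT} for the role of such maps in convexification.

\begin{corollary}
Let $f$ be differentiable on a full-dimensional polytope, concave in $x_n$, and convex on each facet that is not parallel to the $x_n$-axis. Then \eqref{eq:main} holds with $p$ ranging over the upper facets and $q$ over the lower facets.
\end{corollary}

\begin{proof}
After a translation, $x_n>0$ on the polytope. The map $\pi(x)=(x_1,\dots,x_{n-1},1)/x_n$ is an involution of this half-space. Define $\tilde f(\pi(x))=f(x)/x_n$. A convex combination $x=\sum_i\alpha_iz^i$ corresponds to the convex combination $\pi(x)=\sum_i\tilde\alpha_i\pi(z^i)$ with $\tilde\alpha_i=\alpha_iz^i_n/x_n$, and
\[ \sum_i\tilde\alpha_i\tilde f(\pi(z^i))=\frac1{x_n}\sum_i\alpha_if(z^i). \]
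The correspondence therefore preserves polytopes, facets, convexity and concavity on segments, and both sides of \eqref{eq:main}. It sends vertical lines to rays, upper facets to the in-boundary and lower facets to the out-boundary. Now apply Lemma~\ref{lem:test}(a) and Theorem~\ref{thm:main} to $\tilde f$.
\end{proof}

\subsection{On the role of homogeneity}

It remains to compare the best chord with the radial one.

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
(i) Sufficiency is part of Lemma~\ref{lem:under}. Conversely, assume $\vex{f}=g$. We first show that $\beta$ is constant, for which we may assume $0\notin K$. For $v\in\inter K$, let $L_v$ be an affine function supporting $g$ at $v$. It agrees with $g$ on $[v^-,v^+]$, so it has the form $L_v(x)=\beta(v)+\xi_v\tp x$.

Fix $[a,b]\subset\inter K$ and $\delta>0$ such that $t[a,b]\subset K$ for $|t-1|\le\delta$. For $v,z\in[a,b]$, the affine function
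\[ \varphi(t)=\beta(z)+t\sigma(z)-L_v(tz) \]
is non-negative for $|t-1|\le\delta$. Its slope is therefore at most $\varphi(1)/\delta$ in absolute value. Also, $\varphi(1)=g(z)-L_v(z)\le(\xi_z-\xi_v)\tp(z-v)$ by the subgradient inequality at $z$. Hence
\[ |\beta(z)-\beta(v)|=|\varphi(0)|\le(1+1/\delta)\,(\xi_z-\xi_v)\tp(z-v). \]
Summing over a partition of $[a,b]$ into $N$ equal parts gives
\[ |\beta(b)-\beta(a)|\le\frac{1+1/\delta}{N}\,(\xi_b-\xi_a)\tp(b-a). \]
Letting $N\to\infty$ shows that $\beta$ is constant.

For any position of the origin, $\sigma$ is now positively homogeneous and agrees on $K\cap U$ with the convex function $g-\beta$. It is thus locally convex on $U$, and so convex on every segment of $U$. The last expression in \eqref{eq:h} shows that $f$ is boundary-convex.

(ii) If $\vex{f}(v)=g(v)$, an affine function supporting $\vex{f}$ at $v$ must equal $f$ at both $v^-$ and $v^+$. It therefore has the form $c+\xi\tp x$, and \eqref{eq:slack} gives \eqref{eq:firstorder}.

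Conversely, assume \eqref{eq:firstorder}. Taking $z=tv$ with $t\to1$ from both sides shows that $h_c^\pm(v)=\xi\tp v$. After subtracting $c+\xi\tp x$ from $f$, we may assume that $c=0$, $\xi=0$ and $f(v^\pm)=0$.

Put $\mu=\min\{h_0^-,h_0^+\}$, and suppose that $\mu(z)<0$ for some $z\in U$. Then $z$ is not a multiple of $v$, so there is $\eta$ with $\eta\tp v=0$ and $0<\eta\tp z<-\mu(z)$. Along $[v,z]$, the function $\mu(x)+\eta\tp x$ is zero at $v$, positive just after $v$ by \eqref{eq:firstorder}, and negative at $z$. Let $b$ be its first zero after $v$.

Lemma~\ref{lem:contact} applies on $[v,b]$ with $L(x)=-\eta\tp x$, because $L=f$ at $v^-$, at $v^+$, and at one of $b^-,b^+$. It shows that $\mu(x)+\eta\tp x$ vanishes on $[v,b]$, a contradiction. Hence $\mu\ge0$ on $U$. By ray-concavity and continuity, $f\ge0$ on $K$, so $\vex{f}(v)\ge0=g(v)$.

In the differentiable case, \eqref{eq:firstorder} says that $\nabla h_c^-(v)=\nabla h_c^+(v)$. By \eqref{eq:diff}, this is $\nabla\beta(v)=0$.

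(iii) Convexity and $\underline g\le\vex{f}$ follow from Lemma~\ref{lem:under}. By \eqref{eq:gap}, with all functions evaluated at $v$,
\begin{align*}
g-\underline g&=\min\{(\beta-\beta_0)(1-\gamma^+),\ (\beta_1-\beta)(\gamma^--1)\}\\
&\le(\beta_1-\beta_0)\frac{(1-\gamma^+)(\gamma^--1)}{\gamma^--\gamma^+}.
\end{align*}
Here we averaged the two terms with weights proportional to $\gamma^--1$ and $1-\gamma^+$. Since $\gamma^-=R\gamma^+$, the last fraction equals
\[ \frac{R+1-R\gamma^+-1/\gamma^+}{R-1}\le\frac{R+1-2\sqrt R}{R-1}=\frac{\sqrt R-1}{\sqrt R+1}. \qedhere \]
\end{proof}

\section{Examples of envelopes and sharpness of the results}

We begin with the function of Example~\ref{ex:intro}, continue with two families in arbitrary dimension, and end with two examples showing that our statements are tight.

\begin{example}\label{ex:rel}
Let $\rho(x,y)=xy/(x+y-xy)$ and $K=[l_1,u_1]\times[l_2,u_2]$ with $0<l_i<u_i<1$. The function $-\rho$ is smooth, ray-concave and convex on the edges. Its intercept is $\beta(v)=\rho(v^-)\rho(v^+)$, which is not constant, so the radial secant is not the envelope.

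For $v\in\inter K$ and $o\notin\inter K$, let $S_o(v)$ be the value at $v$ of the secant of $\rho$ on the chord cut from $K$ by the line through $o$ and $v$. Define
\[ o(a,b)=-\frac{ab}{\sqrt{1-a}+\sqrt{1-b}}\left(\frac1{\sqrt{1-b}},\ \frac1{\sqrt{1-a}}\right) \]
and
\[ O=\bigl\{(l_1,l_2),\ (u_1,u_2),\ (l_1u_1,0),\ (0,l_2u_2),\ o(u_1,l_2),\ o(l_1,u_2)\bigr\}. \]
On $\partial K$ we have $\ave{\rho}=\rho$, by concavity on the edges. We claim that
\begin{equation}\label{eq:six}
\ave{\rho}(v)=\max_{o\in O}S_o(v)\qquad\text{for all }v\in\inter K.
\end{equation}

Every secant is at most $\ave{\rho}(v)$. By Theorem~\ref{thm:main}, equality holds for a chord $[p,q]$ with $p$ on the left or bottom edge and $q$ on the right or top edge. It suffices to show that the line of this chord meets $O$. Let $L\ge\rho$ be an affine function supporting $\ave{\rho}$ at $v$, so that $L=\rho$ at $p$ and $q$.

\emph{An endpoint is a vertex.} The chord cannot have negative slope. Otherwise, since $\rho_{xy}=2\rho^3/(xy)^2>0$, the componentwise maximum and minimum of $p$ and $q$ would satisfy
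\[ \rho(p\vee q)+\rho(p\wedge q)>\rho(p)+\rho(q)=L(p\vee q)+L(p\wedge q). \]
The vertex is therefore $(l_1,l_2)$ or $(u_1,u_2)$, and both belong to $O$.

In the remaining cases $L$ is tangent to $\rho$ along an edge at each endpoint. At a point $(x,b)$ of a horizontal edge, put $s=b/(b+(1-b)x)$. Then $\rho(x,b)=xs$ and $\partial_xL=\rho_x(x,b)=s^2$. At a point $(a,y)$ of a vertical edge, put $r=a/(a+(1-a)y)$. Then $\rho(a,y)=yr$ and $\partial_yL=r^2$.

\emph{The endpoints are on parallel edges.} If the edges are horizontal, then $s$ is the same at both endpoints, and so is $k=x(1-b)/b$. Both endpoints lie on the line $y=l_2u_2+(1-l_2)(1-u_2)x/k$, which contains $(0,l_2u_2)$. Vertical edges give $(l_1u_1,0)$ by symmetry.

\emph{The endpoints are on adjacent edges.} These edges meet at $(a,b)=(u_1,l_2)$ or $(l_1,u_2)$. The endpoints are $(a+X,b)$ and $(a,b+Y)$ with $XY<0$. Write $A=\sqrt{1-a}$, $B=\sqrt{1-b}$ and $D=a+b-ab$. Computing $L(0)$ from each endpoint gives
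\[ \frac{b(1-s)^2}{1-b}+as^2=\frac{a(1-r)^2}{1-a}+br^2. \]
After completing squares, the two sides are $(ab+(sBX)^2)/D$ and $(ab+(rAY)^2)/D$. Hence $sBX=-rAY$. Substituting $1/s=(D+B^2X)/b$ and $1/r=(D+A^2Y)/a$, we obtain
\[ \frac{D}{bBX}+\frac{D}{aAY}=-\frac{aB+bA}{ab}. \]
Since $D=(1-AB)(1+AB)$ and $aB+bA=(A+B)(1-AB)$, this reads
\[ \frac{X_0}{X}+\frac{Y_0}{Y}=1,\qquad (X_0,Y_0)=-\frac{1+AB}{A+B}\left(\frac aB,\ \frac bA\right). \]
The line of the chord thus contains $(a+X_0,b+Y_0)=o(a,b)$, which proves \eqref{eq:six}.

For this bivariate function, the reduction to segments also follows from \cite{JMW}; what we add is the explicit solution. As $(l_1,l_2)\to0$, five of the six points tend to the origin, which is the center used in \cite{BMM}.
\end{example}

\begin{example}
Let $m(x)=\prod_ix_i^{a_i}$ with $a_i>0$ and $1\le\sum_ia_i\le1+\min_ia_i$. Let
\[ K=\{x\in\R^n_+ : Ax\le\mathbf 1,\ Bx\ge\mathbf 1\} \]
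be a full-dimensional polytope, where $A$ and $B$ are non-negative matrices. The function $-m$ is ray-concave. For $x>0$ and $z_i=d_i/x_i$,
\[ d\tp\nabla^2m(x)d=m(x)\Bigl[\Bigl(\sum_ia_iz_i\Bigr)^2-\sum_ia_iz_i^2\Bigr]. \]

Let $d$ be orthogonal to a non-zero row of $A$ or $B$, with its sign chosen so that $\sum_ia_iz_i\ge0$. Then $J=\{i:z_i>0\}$ omits some index, so $\sum_{i\in J}a_i\le1$. The Cauchy--Schwarz inequality gives
\[ \Bigl(\sum_ia_iz_i\Bigr)^2\le\Bigl(\sum_{i\in J}a_iz_i\Bigr)^2\le\sum_ia_iz_i^2. \]
Thus Lemma~\ref{lem:test}(a) applies to $-m$. However many constraints there are, $\ave{m}(v)$ is attained on a chord from one covering facet to one packing facet.
\end{example}

\begin{example}
Let $f(x)=\|x\|^k$ with $0<k<1$. This function is ray-concave, and its Hessian at $w\neq0$ is a positive multiple of $I-(2-k)ww\tp/\|w\|^2$. Lemma~\ref{lem:test}(b) applies if $\sin^2\theta\le1/(2-k)$ whenever $\theta$ is the angle between a point $w\in\partial K\cap U$ and a normal to $K$ at $w$. In particular, \eqref{eq:main} holds for any convex body whose normal lines at these points are within $45^\circ$ of the rays.

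If such a body contains the origin, Theorem~\ref{thm:radial}(i) gives $\vex{f}(x)=\|x\|^k\gamma^+(x)^{1-k}$. Here the domain may be curved, and $f$ is not even Lipschitz.
\end{example}

\begin{example}\label{ex:sharp}
Fix $R>1$, and let $f(x,y)=x/y-x$ on $K=\{0\le x\le y,\ 1/R\le y\le1\}$. This smooth function is affine on rays and on edges. Hence it is boundary-convex and $g=f$. Its intercept is $\beta=x/y\in[0,1]$, and $\|v^+\|/\|v^-\|=R$ on every ray.

We have $f\ge0$, and $f$ vanishes at $(0,1/R)$ and $(1,1)$. The point $v=\bigl(1/(\sqrt R+1),\,1/\sqrt R\bigr)$ lies on the segment between them, so
\[ \vex{f}(v)=0,\qquad g(v)=\frac{\sqrt R-1}{\sqrt R+1}. \]
The first two inequalities of \eqref{eq:error} are therefore equalities.
\end{example}

\begin{example}\label{ex:many}
Take a regular simplex in $\R^n$ with center $z$. Place points $y_0,\dots,y_n$ outside it, at the same small height above the centers of its facets, and let $K$ be the convex hull of the simplex and these points. Each facet of $K$ is a simplex containing exactly one $y_i$.

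Let $f$ be the least concave function that equals $0$ at the $y_i$ and $1$ at the other vertices. It is Lipschitz, ray-concave for any choice of origin, and affine on every facet. It is non-negative and vanishes only at the $y_i$, since any other point of $K$ is a convex combination of vertices with positive weight on an original vertex.

Hence $\vex{f}(z)=0$, and every convex combination attaining this value uses all $n+1$ points $y_i$. Ray-concavity and convexity on facets alone thus give no improvement on Carath\'eodory's bound, whereas adding differentiability lowers it to two.
\end{example}

\end{document}
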